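\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\fK}{\mathfrak K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{\bf Online Quasi-optimal Learning:\\ When Can Every Action Be Near-Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quasi-optimal policy randomizes only over actions that are nearly optimal for the current state. We ask how fast this tolerance can shrink when such policies must collect their own data. For every symmetric convex model of the optimal Q-function that is finite-dimensional in the action, we identify one quantity that decides which tolerance schedules are attainable. A single algorithm, which refits the model and randomizes over the estimated quasi-optimal region, attains every schedule that any learner attains, up to a multiplicative factor. With exogenous states the factor is logarithmic, even for nonparametric models. In Markov decision processes with transition densities bounded above and below, it is the square root of the metric entropy, and Bellman completeness is not needed. For concave dose responses of degree $k$ whose coefficients are $\beta$-smooth in $m$ covariates, the optimal exponent of the tolerance at time $t$ is that of $t^{-1/D}$, where $D=2+m/\beta+(1-1/\beta)\min\{m,2k\}$. A parametric quadratic model therefore permits only $t^{-1/6}$ once $m\ge4$, although it is estimable offline at rate $t^{-1/2}$. On a fixed grid of doses the rate is $t^{-1/(m+2)}$, even in parametric models.
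\end{abstract}

\section{Introduction}

When reinforcement learning (RL) chooses drug doses, good performance on average is not enough, because each poor action is given to a particular patient. \citet{li2023} therefore proposed \emph{quasi-optimal} policies, whose support at each state is a superlevel set of the Q-function. For quadratic dose responses these are $q$-Gaussian distributions. They estimate such policies offline, from a behavior policy that gives positive density to every action, and they name the online setting as a direction for future work.

In that setting the original aim meets an obstacle. Offline learning relies on somebody else having tried the poor actions. An online learner that uses only near-optimal actions loses access to more of the action space each time it improves. Two questions follow. First, how fast can the tolerance $\eps_t$ decrease if every action supported at time $t$ must be $\eps_t$-optimal for its state? Second, is randomizing over the estimated quasi-optimal region a good way to explore, or could another method do much better?

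Patient heterogeneity makes these questions different from their analogues for regret. Suppose that a drug may help a small subgroup and is known to harm everyone else. The subgroup supplies too few observations to settle its own treatment. A shared model lets us learn from the other patients, but they may only receive very small doses. How much these doses reveal depends on the shape of the dose response. If doses come from a fixed grid, the small ones are eventually unavailable.

We answer both questions. Our contributions are as follows.
\begin{itemize}
\item We characterize the attainable schedules for symmetric convex models through one coefficient $\fK$. A schedule that some learner attains has $\fK\le8$ (Theorem~\ref{thm:nec}). Conversely, a schedule with bounded $\fK$ is attainable up to a factor (Theorems~\ref{thm:exo} and~\ref{thm:mdp}). With exogenous states this factor does not involve the entropy of the model.
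\item The converse is achieved by online quasi-optimal learning, which is thus competitive with every learner on every schedule (Corollary~\ref{cor:univ}). For concave quadratic responses it uses $q$-Gaussian policies.
\item We find the exact exponent for polynomial dose responses, for all degrees, covariate dimensions and smoothness orders $\beta\ge1$ (Theorem~\ref{thm:rate}). The lower bound already holds for the doses actually administered.
\item Continuous doses remove a curse of dimensionality. In a parametric model that is linear in the dose, with $m\ge2$ covariates, our learner reaches tolerance $\eps$ after about $\eps^{-4}$ rounds. On a fixed grid the exponent is $m+2$, and greedy, optimistic and Thompson sampling rules cannot improve on it (Corollary~\ref{cor:ucb}).
\end{itemize}

\section{Related Works}

The closest work on our criterion is that of \citet{liu2024}, whose uniform last-iterate guarantee strengthens the uniform-PAC guarantee of \citet{dann2017}. They attain the rate $t^{-1/2}$, up to logarithms, in finite-armed and linear bandits without contexts. They also attain it for the value of the deployed policy in tabular episodic problems. In all of these settings the guarantee has the same exponent as average regret. We impose it state by state and allow general function approximation, and we find that the exponents differ even in linear contextual bandits. \citet{fiegel2026} separate last-iterate and average rates in a different problem, uncoupled learning in zero-sum games.

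Other restrictions on individual actions have been studied. \citet{chen2021} finds the regret under monotone dose escalation and leaves patient covariates open. \citet{joseph2016} forbid favoring a worse action over a better one. \citet{khezeli2020} explore by small perturbations of a safe baseline, an idea close to the small doses used here. \citet{tang2020} construct sets of near-optimal actions for clinicians. The effect of one subgroup's exploration on another appears in \citet{raghavan2018}, and the difficulty of estimating an arm from its own decision region appears in \citet{hu2022}. These works do not determine how fast a state-wise tolerance can shrink.

For regret, the decision-estimation coefficient \citep{foster2021} gives general upper and lower bounds that differ by an estimation complexity of the model. Our bounds for exogenous states have no such term. They rest on the linear estimators of \citet{donoho1994} and on sample splitting in the spirit of \citet{auer2002}. For controlled states we use the min-max Bellman loss of \citet{antos2008} with weights built from pairs of candidates. Pairwise comparison under bounded transition densities is due to \citet{xie2021}, and thresholding the disagreement of two candidates is used by \citet{amortila2024}.

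\section{Preliminaries}

\textbf{Notations} \; The state space $\cS$ and the action space $\cA$ are compact metric spaces, and $\cX=\cS\times\cA$. For a continuous $f$ on $\cX$, write
\[
V_f(s)=\max_a f(s,a),\qquad \Delta_f(s,a)=V_f(s)-f(s,a),\qquad \cW_f(s,\ell)=\{a:\Delta_f(s,a)\le\ell\}.
\]
We call $\cW_f(s,\ell)$ the quasi-optimal region at level $\ell$. Selections, such as minimizers and nets, are taken to be measurable. The letter $C$ and the symbol $\lesssim$ stand for constants that do not depend on the horizon $T\ge2$, the time $t$ or the error probability $\delta$.

\medskip\noindent\textbf{Background} \; Consider a Markov decision process (MDP) with transition kernel $\mathbf P$, discount factor $\gamma\in[0,1)$, and rewards bounded in absolute value by $R_{\max}\ge1$. At time $t$ the learner uses the history to choose a policy $\pi_t$, draws $A^t\sim\pi_t(\cdot|S^t)$, and observes $R^t$ and $S^{t+1}$. Put $X^t=(S^t,A^t)$. Let $Q^*$ be the optimal Q-function, $V^*=V_{Q^*}$ and $\Delta^*=\Delta_{Q^*}$.

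\begin{assumption}[Realizability]\label{as:model}
The model $\cF$ is a compact, convex and symmetric subset of the unit ball of $C(\cX)$, and it contains the constant $1$. We have $Q^*=f^*+c$ for a constant $c$ and some $f^*$ in a known closed set $\cF_0\subseteq\cF$.
\end{assumption}

Bounded linear models, H\"older balls and balls in reproducing kernel Hilbert spaces are typical choices of $\cF$. The set $\cF_0$ records side information such as concavity in the action. It may equal $\cF$.

\begin{assumption}[States]\label{as:state}
There are a probability measure $\nu$ and $c_0>0$ such that $c_0\nu\le\mathbf P(\cdot|s,a)\le\nu/c_0$ for all $(s,a)$.
\end{assumption}

We say that the states are \emph{exogenous} if they are drawn independently from $\nu$, and each reward is generated from $X^t$ and fresh noise, with mean $f^*(X^t)$. This is the contextual bandit case. It satisfies both assumptions whenever $f^*\in\cF_0$.

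A \emph{schedule} is a sequence $2\ge\eps_1\ge\dots\ge\eps_T\ge1/T$. A learner \emph{attains} a sequence $(\eps_t)$ with probability $1-\delta$ if, with at least that probability,
\begin{equation}\label{eq:goal}
\operatorname{supp}\pi_t(\cdot|s)\subseteq\cW_{Q^*}(s,\eps_t)\qquad\text{for all }s\in\cS\text{ and all }t\le T.
\end{equation}
The regions in \eqref{eq:goal} are those of the true, unregularized $Q^*$.

\section{Methodology}

We first measure the information that a schedule leaves available. We then give policies that collect a fixed fraction of it, and estimators that use it.

\subsection{Information in the Quasi-optimal Region}

Suppose that the truth is $f$. A learner obeying \eqref{eq:goal} can observe a perturbation $h$ only inside the regions $\cW_f(s,\eps_\tau)$. Before time $t$, the total squared signal is therefore at most
\[
I_t(f,h)=\sum_{\tau<t}\int\max_{a\in\cW_f(s,\eps_\tau)}h(s,a)^2\,\nu(ds).
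\]
Perturbations with $I_t(f,h)\le1$ cannot be detected reliably. The following coefficient measures how much they can change the comparison of two actions:
\begin{equation}\label{eq:K}
\fK(f,\eps)=\sup\left\{\frac{|h(s,a)-h(s,a')|}{\Delta_f(s,a)+\Delta_f(s,a')+\eps_t}\;:\;
t\le T,\ h\in\cF,\ I_t(f,h)\le1,\ s\in\cS,\ a,a'\in\cA\right\}.
\end{equation}
It depends on the model, the state distribution and the schedule, but on no algorithm.

\subsection{$q$-Gaussian Exploration}

In $I_t$ the action may be chosen separately for each $h$. We need one policy that works for all $h$. Put $\bar\gamma=(1+\gamma)/2$.

\begin{assumption}[Exploration within a region]\label{as:spread}
There is $r\ge1$ such that, for all $f\in\cF_0$, $s\in\cS$ and $\ell>0$, some distribution $\pi_{f,\ell}(\cdot|s)$ on $W=\cW_f(s,\ell)$ satisfies
\[
\pi_{f,\ell}\Big(\big\{a:|h(s,a)|\ge\bar\gamma\max_{W}|h(s,\cdot)|\big\}\,\Big|\,s\Big)\ge1/r\qquad\text{for all }h\in\cF.
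\]
\end{assumption}

This condition concerns only the dependence on the action.

\begin{prop}\label{prop:spread}
Assumption~\ref{as:spread} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\cA$ is finite. Use the uniform distribution on $W$, with $r=|\cA|$.
\item[(b)] At each $s$, the functions $h(s,\cdot)$ span a space of dimension at most $p$. Use the uniform distribution on a finite subset of $W$, with $r=(1+4/(1-\gamma))^p$.
\item[(c)] $\cA\subset\mathbb R^d$ is a convex body, the members of $\cF$ are polynomials of degree at most $k$ in $a$, and those of $\cF_0$ are concave in $a$. With $r=(4k^2/(1-\gamma))^{d+1}$, use
\begin{equation}\label{eq:qg}
\pi_{f,\ell}(a|s)\propto\big(\ell-\Delta_f(s,a)\big)_+ .
\end{equation}
\end{enumerate}
\end{prop}

The density \eqref{eq:qg} is the quasi-optimal policy of \citet{li2023} for the function $f$, with their parameter $\mu$ set state by state to $\frac12\int(\ell-\Delta_f(s,a))_+da$. For a strictly concave quadratic it is a $q$-Gaussian density restricted to $\cA$.

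Algorithm~\ref{alg} refits the model whenever the tolerance has halved. It has at most $J=2+\lfloor\log_2T\rfloor$ epochs. We write $n_j$ for the length of epoch $j$.

\begin{algorithm}[h]
\caption{Online Quasi-optimal Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} a schedule $\eps$, a multiplier $M$ and an error probability $\delta$.
\STATE Let $t_1=1$, and let $t_{j+1}$ be the first $t$ with $\eps_t\le\eps_{t_j}/2$, or $T+1$ if there is none.
\FOR{each epoch $j$ with $t_j\le T$}
\STATE Compute $\widehat f_j\in\cF_0$ from earlier rounds, as in Section~\ref{sec:est}.
\STATE Set $\ell_j=M\eps_{t_j}$ and $\widehat W_j(s)=\cW_{\widehat f_j}(s,2\ell_j)$.
\STATE For $t_j\le t<t_{j+1}$, use the policy $\pi_{\widehat f_j,2\ell_j}$, which is supported in $\widehat W_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Estimating the Region}\label{sec:est}

In both estimators below, an arbitrary member of $\cF_0$ is returned if the constraints are infeasible.

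\medskip\noindent\textbf{Exogenous states} \; Here $\nu$ is assumed known. Epoch $j$ is fitted using only \emph{fold} $j$, which consists of the rounds $\tau\equiv j\pmod J$. Let $\Lambda_j$ be the sum of the measures $\nu(ds)\pi_\tau(da|s)$ over the rounds $\tau<t_j$ in this fold, and let $\|\cdot\|_j$ be the norm of $L^2(\Lambda_j)$. Let $\cX_0$ be a finite $1/T$-net of $\cX$ for the pseudometric $\sup_{h\in\cF}|h(x)-h(x')|$, and put $\iota_0=\log(2J|\cX_0|^2/\delta)$. For each contrast $L(h)=h(x)-h(x')$ with $x,x'\in\cX_0$, define
\begin{gather*}
\omega_L=\max\{L(h):h\in\cF,\ \|h\|_j^2\le\iota_0\},\qquad
g_L\in\arg\max_{h\in\cF}\Big\{L(h)-\frac{\omega_L}{2\iota_0}\|h\|_j^2\Big\},\\
\widehat L=\frac{\omega_L}{\iota_0}\sum_{\tau<t_j,\ \tau\text{ in fold }j}g_L(X^\tau)R^\tau .
\end{gather*}
Take any $\widehat f_j\in\cF_0$ with $|L(\widehat f_j)-\widehat L|\le4R_{\max}\omega_L$ for all these contrasts.

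\medskip\noindent\textbf{Controlled states} \; Here $\nu$ is not used. Put $B=2+R_{\max}/(1-\gamma)$ and $\cG=\{f+c:f\in\cF_0,\ |c|\le B-1\}$, so that $Q^*\in\cG$. Define
\[
\mathrm{TD}_\tau(g)=g(X^\tau)-R^\tau-\gamma V_g(S^{\tau+1}),\qquad
\mathcal L_j(g)=\sup_w\sum_{\tau<t_j}\big\{2w(X^\tau)\mathrm{TD}_\tau(g)-w(X^\tau)^2\big\}.
\]
The supremum is over the weights $w=\operatorname{sign}(u)(|u|-\lambda)_+$ with $u\in\cG-\cG$ and $\lambda\in[0,2B]$. Minimize $\mathcal L_j$ over those $g\in\cG$ for which $g(s,\cdot)$ has a maximizer in $\widehat W_i(s)$, for every $s$ and every $i<j$. Write the minimizer as $\widehat Q_j=\widehat f_j+c$.

\section{Theory}

We begin with the necessary condition. It applies to arbitrary randomized learners that know $\cF$, $\nu$, $T$ and the schedule.

\begin{thm}[Necessity]\label{thm:nec}
Suppose that a learner attains the schedule $\eps$ with probability $9/10$ in every exogenous model with $f^*\in\cF$. Then $\fK(f,\eps)\le8$ for every $f\in\frac14\cF$.
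\end{thm}

Theorem~\ref{thm:nec} credits the learner with all the information in the true quasi-optimal regions, which it does not know. The next two results show that this generous accounting is nearly exact. The information in the earlier regions suffices to locate the next one.

\begin{thm}[Sufficiency with exogenous states]\label{thm:exo}
Let the states be exogenous, and let Assumptions~\ref{as:model} and~\ref{as:spread} hold. Given $K\ge1$, put
\[
M=56R_{\max}K\sqrt{4rJ\iota_0+J^2}.
\]
If $\fK(f^*/M,\eps)\le K$, then Algorithm~\ref{alg} attains $(10M\eps_t)$ with probability $1-\delta$.
\end{thm}

The factor $M$ involves a covering number of the state-action space, and none of $\cF$. For any uniformly H\"older model on a bounded Euclidean domain, $M\lesssim K\sqrt r\log(T/\delta)$.

\begin{thm}[Sufficiency in MDPs]\label{thm:mdp}
Let Assumptions~\ref{as:model}, \ref{as:state} and~\ref{as:spread} hold, and let $\mathcal N$ be the $1/T$-covering number of $\cF_0$ in the supremum norm. Given $K\ge1$, put
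\[
M=CK\sqrt{r\log(2T\mathcal N/\delta)},
\]
where $C\ge4$ is a sufficiently large constant depending only on $(\gamma,c_0,R_{\max})$. If $\fK(f^*/M,\eps)\le K$, then Algorithm~\ref{alg} attains $(10M\eps_t)$ with probability $1-\delta$.
\end{thm}

For a bounded linear model of dimension $p$, this gives $M\lesssim K\sqrt{rp\log(T/\delta)}$. No closure of the model under the Bellman operator is assumed. Together, the three theorems answer the second question of the introduction.

\begin{cor}[Optimality of quasi-optimal learning]\label{cor:univ}
Let $\eps$ be any schedule that some learner attains with probability $9/10$ in every exogenous model with $f^*\in\cF$. In the setting of Theorem~\ref{thm:exo} or Theorem~\ref{thm:mdp}, Algorithm~\ref{alg} with $K=8$ attains $(10M\eps_t)$ with probability $1-\delta$, for every $f^*\in\cF_0$.
\end{cor}

Indeed, $M\ge4$ gives $f^*/M\in\frac14\cF$, so Theorem~\ref{thm:nec} supplies the required bound on $\fK$. The schedule need not be regular. For example, it may allow an initial randomized trial and then drop abruptly.

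\section{Exact Rates for Dose Selection}

Let $m,k\ge1$, let $\nu$ be uniform on $\cS=[0,1]^m$, and consider
\begin{equation}\label{eq:dose}
\cF=\Big\{\sum_{l=0}^k\theta_l(s)a^l:\ \sum_{l=0}^k\|\theta_l\|_\beta\le1\Big\},\qquad
\cF_0=\{f\in\cF:f\text{ is concave in }a\in[0,1]\}.
\end{equation}
For $1\le\beta<\infty$, $\|\cdot\|_\beta$ is the H\"older norm. It is the maximum of the supremum norms of all derivatives of order at most $\lceil\beta\rceil-1$ and of the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of the highest order. We write $\beta=\infty$ for the \emph{parametric} model. There the $\theta_l$ belong to a fixed finite-dimensional space of Lipschitz functions containing the affine functions, equipped with the norm for $\beta=1$. The case $k=2$, $\beta=\infty$ is the basis-function model of \citet{li2023}, with the quadratic coefficient modeled linearly instead of through an exponential link.

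We compare \emph{continuous doses}, $\cA=[0,1]$, with a \emph{dose grid}. In the latter case $\cA$ is a fixed finite subset of $[0,1]$ containing $0$ and $1$, and the functions in \eqref{eq:dose} are restricted to it. Set
\[
\kappa=\begin{cases}\min\{m,2k\}&\text{for continuous doses},\\ m&\text{for a dose grid},\end{cases}
\qquad D=2+\kappa+\frac{m-\kappa}{\beta}.
\]

\begin{thm}[Optimal exponent]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(a)] For every $f^*\in\cF_0$, Algorithm~\ref{alg} with schedule $t^{-1/D}$ and a suitable constant $K$ attains $\big(C\log(T/\delta)\,t^{-1/D}\big)$ with probability $1-\delta$. This holds for every $\beta$ when the states are exogenous. For $\beta=\infty$ it holds in every MDP satisfying Assumptions~\ref{as:model} and~\ref{as:state}. With continuous doses the policies are given by \eqref{eq:qg}.
\item[(b)] Let $\alpha>1/D$ and $C_*>0$. For all sufficiently large $T$ and every learner, there is an exogenous model with $f^*\in\cF_0$ in which
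\[
\PP\big(\Delta^*(S^t,A^t)>C_*t^{-\alpha}\text{ for some }t\le T\big)\ge1/3 .
\]
\end{enumerate}
\end{thm}

\begin{table}[h]
\centering\small
\caption{The value of $D$ in the rate $t^{-1/D}$ for quadratic dose responses. The first row is the classical rate of uniform estimation from randomized doses; see \citet{stone1982} for the H\"older case.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Parametric & $\beta$-H\"older\\
\midrule
Offline, all doses tried & $2$ & $2+m/\beta$\\
Online, continuous doses & $2+\min\{m,4\}$ & $2+m/\beta+(1-1/\beta)\min\{m,4\}$\\
Online, dose grid & $2+m$ & $2+m$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} shows the cost of the requirement. In the parametric model with exogenous states, average regret can decrease as $t^{-1/2}$ up to logarithms \citep{abbasi2011}. Yet on a grid, a learner that protects every patient has the same exponent as if it knew only that the response is Lipschitz. Continuous doses recover much of the loss. A dose of size $\eps$ is acceptable for a patient who needs none, and it carries a signal of size $\eps^k$ about the leading coefficient. Learning that coefficient to accuracy $\eps$ then takes $\eps^{-2k-2}$ patients.

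To obtain this gain, a learner must use doses that it knows to be slightly suboptimal.

\begin{cor}\label{cor:ucb}
Take continuous doses with $k=1$, $\beta=\infty$ and $m\ge2$. Algorithm~\ref{alg} attains the exponent $1/4$. Consider instead any learner that maximizes a convex function of the dose in each round, breaking ties toward an endpoint. It fails in the sense of Theorem~\ref{thm:rate}(b) for every $\alpha>1/(m+2)$.
\end{cor}

Such a learner uses only the doses $0$ and $1$. For $k=1$ their gaps are the same as on the grid $\{0,1\}$, so the corollary follows from Theorem~\ref{thm:rate}. It covers greedy selection and Thompson sampling, which maximize an affine function, and optimism, which maximizes a supremum of affine functions.

\section{Conclusions}

For symmetric convex models, a tolerance schedule is attainable essentially when the earlier quasi-optimal regions contain enough information to locate the next one. Randomizing over the estimated region then comes within the factor $10M$ of every other method. In dose selection the resulting rates can be polynomially slower than those of regret and offline estimation, and discretizing the dose can make them far slower still.

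The results have three limitations. They are statistical, and we do not claim that the estimators can be computed efficiently. The algorithm uses the horizon $T$, and its version for exogenous states uses $\nu$. Finally, the factor in Theorem~\ref{thm:mdp} is polynomial in $T$ for H\"older models, so the exponent for $\beta<\infty$ with controlled states remains open.

\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:spread}}

Part (a) is immediate.

For (b), restrict the span of the functions $h(s,\cdot)$ to $W$ and give it the supremum norm. The evaluations at points of $W$ lie in the dual unit ball. By comparing volumes, a maximal $(1-\bar\gamma)$-separated set of evaluations has at most $(1+2/(1-\bar\gamma))^p=r$ elements. One of them is within $1-\bar\gamma$ of the evaluation at a maximizer of $|h(s,\cdot)|$. At that point $|h|\ge\bar\gamma\max_W|h|$.

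For (c), the set $W$ is a convex body, and the density $\varrho$ in \eqref{eq:qg} is concave and nonnegative on it. Let $a_0$ maximize $|h(s,\cdot)|$ on $W$, and put $\eta=(1-\gamma)/(4k^2)$. Markov's inequality states that $\max_{[0,1]}|q'|\le2k^2\max_{[0,1]}|q|$ for polynomials $q$ of degree at most $k$. Applying it along segments from $a_0$ gives $|h|\ge(1-2k^2\eta)\max_W|h|=\bar\gamma\max_W|h|$ on the set $(1-\eta)a_0+\eta W$. Since $\varrho((1-\eta)a_0+\eta a)\ge\eta\varrho(a)$ for $a\in W$, this set has probability at least $\eta^{d+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}

For $\|f\|_\infty\le1/2$, let $\PP_f$ denote the law of the interaction in the exogenous model whose rewards take the values $\pm1$ and have mean $f$. The next lemma holds for any positive sequence $(\eps_\tau)$.

\begin{lemma}\label{lem:com}
Let $\|f\|_\infty,\|f'\|_\infty\le1/2$ and $t\le T+1$. Let $G$ be the event that $A^\tau\in\cW_f(S^\tau,\eps_\tau)$ for all $\tau<t$. For every event $E$ determined by the first $t-1$ rounds, $S^t$ and the learner's random seed,
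\[
\PP_f(G\cap E)\le\PP_{f'}(E)+\sqrt{\tfrac23I_t(f,f'-f)} .
\]
\end{lemma}

\begin{proof}
Define a third law $\widetilde\PP$, under which the mean reward at time $\tau$ is $f'(X^\tau)$ if $A^\tau\in\cW_f(S^\tau,\eps_\tau)$, and is $f(X^\tau)$ otherwise. Histories in $G$ have the same likelihood under $\widetilde\PP$ and $\PP_{f'}$, so $\widetilde\PP(G\cap E)\le\PP_{f'}(E)$. The Kullback--Leibler divergence between signs with means $x,y\in[-1/2,1/2]$ is at most $(x-y)^2/(1-y^2)\le\frac43(x-y)^2$. By the chain rule, the divergence of $\PP_f$ from $\widetilde\PP$ on these histories is at most $\frac43I_t(f,f'-f)$. Pinsker's inequality completes the proof.
\end{proof}

Fix $f\in\frac14\cF$, $t\le T$, $s\in\cS$, and $h\in\cF$ with $I_t(f,h)\le1$. The functions $f_\pm=f\pm h/4$ belong to $\frac12\cF$. Let $E_\pm$ be the event that $\pi_t(\cdot|s)$ does not give probability one to $\cW_{f_\pm}(s,\eps_t)$. By hypothesis, $\PP_f(G)\ge0.9$ and $\PP_{f_\pm}(E_\pm)\le0.1$. Lemma~\ref{lem:com} gives
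\[
\PP_f(G\cap E_\pm)\le0.1+\sqrt{1/24}<0.31 .
\]
So with positive probability neither $E_+$ nor $E_-$ occurs. Hence some action $a_0$ is $\eps_t$-optimal at $s$ for both $f_+$ and $f_-$. For every $a$ and both signs,
\[
\pm\tfrac14\{h(s,a)-h(s,a_0)\}\le f(s,a_0)-f(s,a)+\eps_t\le\Delta_f(s,a)+\eps_t .
\]
Using this for $a$ and $a'$ gives $|h(s,a)-h(s,a')|\le4\{\Delta_f(s,a)+\Delta_f(s,a')+2\eps_t\}$. Thus $\fK(f,\eps)\le8$. \qed

\subsection{The Induction over Epochs}

Assume that $\fK(f^*/M,\eps)\le K$. Call epoch $j$ \emph{correct} if
\[
\cW_{f^*}(s,\ell_j)\subseteq\widehat W_j(s)\subseteq\cW_{f^*}(s,5\ell_j)\qquad\text{for all }s .
\]
During epoch $j$ we have $5\ell_j\le10M\eps_t$. To prove Theorems~\ref{thm:exo} and~\ref{thm:mdp}, it is therefore enough to show that all epochs are correct. Write
\[
\Gamma_j(s,a,a')=\Delta^*(s,a)+\Delta^*(s,a')+\ell_j,\qquad
\widehat I_j(h)=\sum_{i<j}n_i\int\max_{a\in\widehat W_i(s)}h(s,a)^2\,\nu(ds).
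\]

\begin{lemma}\label{lem:ind}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that all epochs before $j$ are correct. If $h\in\cF$ and $\widehat I_j(h)\le\sigma^2$ with $\sigma\ge1$, then $|h(s,a)-h(s,a')|\le(\sigma K/M)\,\Gamma_j(s,a,a')$ for all $s,a,a'$.
\item[(ii)] If $u=\widehat f_j-f^*$ satisfies $|u(s,a)-u(s,a')|\le\frac12\Gamma_j(s,a,a')$ for all $s,a,a'$, then epoch $j$ is correct.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $f=f^*/M$. For $\tau$ in epoch $i<j$,
\[
\cW_f(s,\eps_\tau)=\cW_{f^*}(s,M\eps_\tau)\subseteq\cW_{f^*}(s,\ell_i)\subseteq\widehat W_i(s).
\]
Hence $I_{t_j}(f,h/\sigma)\le1$, and $h/\sigma\in\cF$. Now apply \eqref{eq:K}, whose denominator equals $\Gamma_j/M$.

(ii) We have $\Delta_{\widehat f_j}(s,a)=\max_{a'}\{\Delta^*(s,a)-\Delta^*(s,a')+u(s,a')-u(s,a)\}$. Bounding every term from above, and the term of an optimal $a'$ from below, gives
\[
\tfrac12\Delta^*(s,a)-\tfrac12\ell_j\le\Delta_{\widehat f_j}(s,a)\le\tfrac32\Delta^*(s,a)+\tfrac12\ell_j .
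\]
Both inclusions follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exo}}

The next lemma adapts the construction of \citet{donoho1994} to a random design.

\begin{lemma}\label{lem:lin}
For each epoch $j$ and each contrast $L$, we have $|\widehat L-L(f^*)|\le4R_{\max}\omega_L$ with probability at least $1-2e^{-\iota_0}$.
\end{lemma}

\begin{proof}
Attach to each round an independent seed that generates its state, action and reward. By induction, $\widehat f_i$ is a function of the seeds in folds $1,\dots,i$. Condition on the seeds in folds $1,\dots,j-1$. This fixes the policies of all epochs before $j$, and hence $\Lambda_j$, $\omega=\omega_L$ and $g=g_L$. The observations used in $\widehat L$ are then independent, and the laws of their $X^\tau$ sum to $\Lambda_j$.

If $\omega=0$, then $L$ vanishes on $\cF$ by scaling and symmetry, and $\widehat L=0$. Suppose that $\omega>0$. The first-order condition for $g$ and the symmetry of $\cF$ give
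\begin{equation}\label{eq:foc}
\Big|L(h)-\frac{\omega}{\iota_0}\langle g,h\rangle_j\Big|\le L(g)-\frac{\omega}{\iota_0}\|g\|_j^2\qquad\text{for all }h\in\cF .
\end{equation}
If $\|g\|_j^2>\iota_0$, then $g\sqrt{\iota_0}/\|g\|_j$ is feasible in the definition of $\omega$. This would give $L(g)\le\omega\|g\|_j/\sqrt{\iota_0}<\omega\|g\|_j^2/\iota_0$, making the right side of \eqref{eq:foc} negative. Thus $\|g\|_j^2\le\iota_0$ and $L(g)\le\omega$.

Taking $h=f^*$ in \eqref{eq:foc} shows that the bias of $\widehat L$ is at most $\omega$. Its summands are bounded by $R_{\max}\omega/\iota_0$, and their variances sum to at most $R_{\max}^2\omega^2/\iota_0$. By Bernstein's inequality, $\widehat L$ is within $(\sqrt2+4/3)R_{\max}\omega\le3R_{\max}\omega$ of its mean with probability at least $1-2e^{-\iota_0}$.
\end{proof}

With probability $1-\delta$, the bound of Lemma~\ref{lem:lin} holds for all epochs and contrasts. On this event $f^*$ is always feasible, so $u=\widehat f_j-f^*\in2\cF$ satisfies $|L(u)|\le8R_{\max}\omega_L$.

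Suppose that all epochs before $j$ are correct, and let $h\in\cF$ satisfy $\|h\|_j^2\le\iota_0$. Fold $j$ contains at least $n_i/J-1$ rounds of epoch $i$. Since $\bar\gamma\ge1/2$, Assumption~\ref{as:spread} bounds $\max_{\widehat W_i(s)}h^2$ by $4r$ times the mean of $h^2$ under the policy of epoch $i$. Using also $|h|\le1$, we obtain
\[
\widehat I_j(h)\le4rJ\iota_0+J^2=:\sigma^2 .
\]
Fix $(s,a,a')$, and let $L$ be the contrast between net points within $1/T$ of $(s,a)$ and $(s,a')$. Lemma~\ref{lem:ind}(i) gives $\omega_L\le\sigma K\Gamma_j/M+2/T$. Since $1/T\le\eps_{t_j}\le\Gamma_j/M$,
\[
|u(s,a)-u(s,a')|\le8R_{\max}\omega_L+\frac4T\le\frac{28R_{\max}\sigma K}{M}\,\Gamma_j=\frac12\Gamma_j .
\]
By Lemma~\ref{lem:ind}(ii), epoch $j$ is correct. The argument includes $j=1$, where all sums are empty. \qed

\subsection{Proof of Theorem~\ref{thm:mdp}}

In this subsection, constants depend only on $(\gamma,c_0,R_{\max})$. Put $\iota=\log(2T\mathcal N/\delta)$, so that $J\lesssim\iota$.

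\begin{lemma}\label{lem:bell}
With probability $1-\delta$, the following holds for every $j$. If all epochs before $j$ are correct, then $\widehat I_j(\widehat Q_j-Q^*)\le Cr\iota$.
\end{lemma}

\begin{proof}
\emph{Step 1: concentration.} Let $\cH_\tau$ be the history up to and including $A^\tau$, and let $\xi_\tau(g)=\mathrm{TD}_\tau(g)-\E[\mathrm{TD}_\tau(g)|\cH_\tau]$. Write $w_\tau=w(X^\tau)$. With probability $1-\delta$, for all $g\in\cG$, all weights $w$ and all $t\le T$,
\begin{equation}\label{eq:conc}
\Big|\sum_{\tau<t}w_\tau\xi_\tau(g)\Big|\le\frac14\sum_{\tau<t}w_\tau^2+C\iota,\qquad
\sum_{\tau<t}\E[w_\tau^2|\cH_{\tau-1}]\le2\sum_{\tau<t}w_\tau^2+C\iota .
\end{equation}
To see this, first fix $(g,w)$. All variables are bounded by constants. The first bound follows from Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. The second follows from the same maximal inequality and the bound $\E e^{-Z}\le e^{-\E Z/2}$ for $Z\in[0,1]$. The pair $(g,w)$ is specified by three members of $\cG$ and one threshold. These have a $C/T$-net whose size has logarithm at most $C\iota$. Take a union bound over the net. Each summand is Lipschitz in these parameters, so leaving the net changes each sum by at most a constant.

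\emph{Step 2: a weight that detects the error.} Suppose that $j>1$ and that the earlier epochs are correct. Then $Q^*$ is feasible. Since $\E[\mathrm{TD}_\tau(Q^*)|\cH_\tau]=0$, \eqref{eq:conc} gives $\mathcal L_j(\widehat Q_j)\le\mathcal L_j(Q^*)\le C\iota$. Put
\[
u=\widehat Q_j-Q^*,\qquad v=|V_{\widehat Q_j}-V^*|,\qquad \bar v=\sup_{x\in\cX}\int v\,d\mathbf P(\cdot|x),\qquad \lambda=\gamma\bar v\le2B .
\]
The Bellman equation shows that $\E[\mathrm{TD}_\tau(g)|\cH_\tau]$, evaluated at $g=\widehat Q_j$, is within $\lambda$ of $u(X^\tau)$. For the weight $w=\operatorname{sign}(u)(|u|-\lambda)_+$, its product with $w_\tau$ is therefore at least $w_\tau^2$. By \eqref{eq:conc},
\[
\mathcal L_j(\widehat Q_j)\ge\tfrac12\sum_{\tau<t_j}w_\tau^2-C\iota,\qquad\text{and hence}\qquad\sum_{\tau<t_j}w_\tau^2\le C\iota .
\]

\emph{Step 3: from samples to regions.} Let $U_i(s)=\max_{\widehat W_i(s)}|u(s,\cdot)|$. If $\tau$ lies in epoch $i$ and is not its first round, then $\pi_\tau$ is determined by $\cH_{\tau-1}$. Also $u\in2B\cF$, because $\cF$ is symmetric, convex and contains $1$. Assumptions~\ref{as:state} and~\ref{as:spread} now give
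\[
\E[w_\tau^2|\cH_{\tau-1}]\ge\frac{c_0}{r}\int(\bar\gamma U_i-\lambda)_+^2\,d\nu .
\]
The omitted first rounds number at most $J\lesssim\iota$, and the integrals are bounded. So \eqref{eq:conc} yields
\begin{equation}\label{eq:soft}
\sum_{i<j}n_i\int(\bar\gamma U_i-\lambda)_+^2\,d\nu\le Cr\iota .
\end{equation}

\emph{Step 4: removing the threshold.} Both $\widehat Q_j(s,\cdot)$ and $Q^*(s,\cdot)$ have a maximizer in $\widehat W_i(s)$, so $v\le U_i$. The bound $\nu\ge c_0\mathbf P(\cdot|x)$ and Jensen's inequality give
\[
\int(\bar\gamma U_i-\lambda)_+^2\,d\nu\ge c_0\sup_x\Big(\bar\gamma\int v\,d\mathbf P(\cdot|x)-\lambda\Big)_+^2=c_0(\bar\gamma-\gamma)^2\bar v^2 .
\]
With \eqref{eq:soft}, this shows that $\sum_{i<j}n_i\lambda^2\le Cr\iota$. Finally, $U_i^2\le8(\bar\gamma U_i-\lambda)_+^2+8\lambda^2$. Integrating and summing proves the lemma.
\end{proof}

Work on the event of Lemma~\ref{lem:bell}, and suppose that all epochs before $j$ are correct. Apply Lemma~\ref{lem:ind}(i) to $h=(\widehat Q_j-Q^*)/(2B)\in\cF$, with $\sigma=C\sqrt{r\iota}\ge1$. Additive constants cancel in contrasts, so the contrasts of $\widehat f_j-f^*$ are at most $2B\sigma K\Gamma_j/M$. This is at most $\Gamma_j/2$ when the constant in $M$ is large enough. By Lemma~\ref{lem:ind}(ii), epoch $j$ is correct. \qed

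\subsection{Proof of Theorem~\ref{thm:rate}}

\subsubsection{The Upper Bound}

Let $\eps_t=t^{-1/D}$. Assumption~\ref{as:spread} holds by Proposition~\ref{prop:spread}(a) or (c). The members of $\cF$ are uniformly Lipschitz, so we may take $\log|\cX_0|\lesssim\log T$. For $\beta=\infty$ we also have $\log\mathcal N\lesssim\log T$. Since $f^*/M\in\cF_0$, Theorems~\ref{thm:exo} and~\ref{thm:mdp} reduce the claim to $\sup_{f\in\cF_0}\fK(f,\eps)\le C$.

Fix $f\in\cF_0$, $h\in\cF$ with $I_t(f,h)\le1$, and $(s,a)$. Put $y=2\Delta_f(s,a)+\eps_t$. It suffices to prove that $|h(s,a)|\lesssim y$, and we may assume that $y\le1/2$. Then $4\le y^{-D}\le t$, so at least $y^{-D}/2$ rounds $\tau<t$ have $\eps_\tau\ge y$. Therefore
\begin{equation}\label{eq:budget}
\int\max_{\cW_f(s',y)}h(s',\cdot)^2\,ds'\le2y^D .
\end{equation}
Let $Z\subseteq\cS$ be a cube of side $b\le1$ containing $s$. For some constant $C_0\ge1$, we have $\Delta_f(s',a)\le y/2+C_0b$ for all $s'\in Z$.

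\emph{Case $\kappa=m$.} Here $D=m+2$. Take $b=y/(2C_0)$, so that $a\in\cW_f(s',y)$ for every $s'\in Z$. By \eqref{eq:budget}, the mean of $h(\cdot,a)^2$ over $Z$ is at most $Cy^{D-m}=Cy^2$. As $h$ is Lipschitz, $|h(s,a)|\lesssim y$.

\emph{Case $\kappa=2k<m$.} Here doses are continuous. Take $b=y^{1/\beta}\in[y,1]$ and $\eta=y/(2C_0b)$. For $s'\in Z$, consider the segment from a maximizer of $f(s',\cdot)$ to $a$. Since $\Delta_f(s',a)\le2C_0b$, concavity shows that the initial fraction $\eta$ of this segment lies in $\cW_f(s',y)$. By Lagrange interpolation, every polynomial $q$ of degree at most $k$ satisfies $|q(1)|\le C\eta^{-k}\max_{[0,\eta]}|q|$. Hence \eqref{eq:budget} gives
\[
b^{-m}\int_Zh(s',a)^2\,ds'\lesssim b^{-m}(b/y)^{2k}y^D=y^2 .
\]
If $\beta<\infty$, then on $Z$ the function $h(\cdot,a)$ is within $Cb^\beta=Cy$ of its Taylor polynomial. For polynomials of fixed degree, the maximum over a cube is at most a constant times the root mean square. Thus $|h(s,a)|\lesssim y$. If $\beta=\infty$, then $Z=\cS$, and the same conclusion follows from the equivalence of norms on the coefficient space. \qed

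\subsubsection{The Lower Bound}

Decreasing $\alpha$ only strengthens the claim, so assume that $1/D<\alpha<1/(D-1)$. Put $\eps_t=C_*t^{-\alpha}$ and $\epsilon=\eps_T$. Let $z(s)=m^{-1}\sum_is_i$. The density of $z(S^t)$ at $x$ is at most $m^mx^{m-1}/(m-1)!$, with equality for $x\le1/m$.

\emph{Step 1: two models.} Choose $c_1\in(0,1)$ so that $c_1\|\rho-z\|_\beta\le1/4$ for all $\rho\in[0,1]$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and equal to $0$ on $[1,\infty)$. With $C_2=16k/c_1$ and a constant $C_3\ge2C_2$, put
\[
\rho=C_2\epsilon^{(D-2)/m},\qquad b=C_3\epsilon^{1/\beta},
\]
\[
f(s,a)=c_1\{\rho-z(s)\}a,\qquad f'(s,a)=f(s,a)-24k\epsilon\,\chi\big(z(s)/b\big)a^k .
\]
We have $\rho\to0$ as $T\to\infty$. Since $1/\beta\le(D-2)/m\le1$, we also have $C_2\epsilon\le\rho\le b/2$ for large $T$. For $\beta<\infty$, the coefficient of $a^k$ in $f'-f$ has norm at most $C\epsilon b^{-\beta}$, which is at most $1/4$ if $C_3$ is large. For $\beta=\infty$ this coefficient is the constant $-24k\epsilon$, because $b\ge2$. Both functions are concave in $a$. Thus, for large $T$, they belong to $\cF_0$ and are bounded by $1/2$.

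\emph{Step 2: the models require different doses.} Call $s$ \emph{critical} if $4k\epsilon\le c_1\{\rho-z(s)\}\le8k\epsilon$. Let $s$ be critical and $t>T/2$, so that $\eps_t\le2\epsilon$. If $\Delta_f(s,a)\le\eps_t$, then $a\ge1-1/(2k)$, and so $a^k\ge1/2$. Comparing with dose $0$ gives
\[
\Delta_{f'}(s,a)\ge-f'(s,a)\ge12k\epsilon-8k\epsilon>\eps_t .
\]
No dose is therefore acceptable in both models. Critical states have $z\ge\rho/2$, so their probability is at least a constant times $\rho^{m-1}\epsilon\ge\epsilon^{D-1}$. Since $T\epsilon^{D-1}\to\infty$, a critical state occurs in $(T/2,T]$ with probability $1-o(1)$.

\emph{Step 3: acceptable doses do not distinguish the models.} The set $\{z\le2\rho\}$ has probability at most $C\rho^m\lesssim\epsilon^{D-2}$. Outside it, every $a\in\cW_f(s,\eps_\tau)$ satisfies $a\le2\eps_\tau/(c_1z)$. With continuous doses, the contribution of the states with $2\rho<z\le b$ to $\int\max_{\cW_f(s,\eps_\tau)}a^{2k}\,ds$ is at most
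\[
C\int_0^b\min\{1,\eps_\tau/x\}^{\kappa}x^{m-1}\,dx\lesssim\eps_\tau^{\kappa}\,b^{m-\kappa}\log T .
\]
On a grid, the only acceptable dose at such a state is $0$ unless $z\le C\eps_\tau$, so the same bound holds with $\kappa=m$. States with $z>b$ have $f'=f$. Since $\kappa\le D-2$, we have $\alpha\kappa<1$ and $\sum_{\tau\le T}\eps_\tau^\kappa\lesssim T\epsilon^\kappa$. Consequently,
\[
I_{T+1}(f,f'-f)\lesssim T\epsilon^2\big(\epsilon^{D-2}+\epsilon^{\kappa+(m-\kappa)/\beta}\log T\big)\lesssim T^{1-\alpha D}\log T\longrightarrow0 .
\]

\emph{Step 4: conclusion.} Let $G$ be the event that $\Delta_f(X^t)\le\eps_t$ for all $t\le T$. Let $E$ be the event that $\Delta_{f'}(X^t)>\eps_t$ for some $t\le T$. By Step 2, $\PP_f(G\cap E)\ge\PP_f(G)-o(1)$. By Step 3 and Lemma~\ref{lem:com}, $\PP_f(G\cap E)\le\PP_{f'}(E)+o(1)$. Hence
\[
\PP_f(G^c)+\PP_{f'}(E)\ge1-o(1),
\]
uniformly over learners. For large $T$, one of these two failure probabilities is at least $1/3$. \qed

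\end{document}
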